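\documentclass[preprint,amsmath,amssymb,aps,pre]{revtex4-2}

\usepackage{bm}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\diag}{\mathop{\rm diag}}

\begin{document}

\title{Symmetry approach to the dynamical mean field equations of associative memory with non-monotonic transfer functions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Dynamical mean-field theory replaces a Hebbian network that stores extensively many patterns by a single neuron with colored Gaussian noise and delayed self-feedback. Kabashima and Mimura (2025, arXiv:2510.19146) obtained this description for Morita's non-monotonic model by a formal saddle-point calculation. Rigorous treatments of such equations for binary disorder rely on diagram expansions or on estimates of higher derivatives with respect to the disorder. Here we give a short, self-contained proof that needs neither. Removing one neuron shows that its local field consists of the signal, a Gaussian noise, and some causal linear feedback. We do not evaluate this feedback. The symmetry of the couplings turns its deviation from the predicted value into a nilpotent self-adjoint matrix, which must vanish, and the same identity gives the noise covariance. The result holds for every pattern ratio, step size, and finite number of steps, and it extends to discontinuous transfer functions.
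\end{abstract}

\maketitle

\section{Introduction}
The statistical mechanics of associative memory began with networks that descend an energy function~\cite{Hopfield1982,Amit1985}. Morita found that the same Hebbian couplings retrieve many more patterns when the transfer function is non-monotonic~\cite{Morita1993,Yoshizawa1993}. No energy function is then available, and the dynamics has to be studied directly. The standard tool is dynamical mean-field theory (DMFT)~\cite{Gardner1987,Coolen2000}. Kabashima and Mimura applied it to the synchronous version of Morita's model~\cite{KM2025}. Their main result, Eqs.~(17)--(22) of that paper, is that the neurons of a large network obey independent Langevin equations, with noise covariance $C=\alpha(I-G)^{-1}Q(I-G^\top)^{-1}$ and feedback coefficients $\Lambda=\alpha G(I-G)^{-1}$. Here $\alpha$ is the pattern ratio, and $Q$ and $G$ are the correlation and response matrices.

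Their derivation makes a Gaussian approximation inside a path integral and takes a saddle point, with no control of the errors. Rigorous proofs of equations of this type are considerably longer. One route reduces the dynamics to approximate message passing~\cite{CCM2021}, solves the latter for Gaussian matrices~\cite{Bolthausen2014,BM2011,BHX2025}, and transfers the result to other matrices by a universality theorem~\cite{BLM2015,ChenLam2021,Han2024}. The most direct route known to us is the rigorous cavity method of Dandi, Gamarnik, Pernice, and Zdeborov\'a~\cite{DGPZ2026}. It rests on moment bounds for derivatives of all orders with respect to the matrix entries.

The aim of this paper is an elementary proof, made of two lemmas. The first linearizes the network around the removal of one neuron. It shows that the local field becomes Gaussian once a linear combination of the neuron's past outputs is subtracted, but it does not give the values of the coefficients. The second lemma is a few lines of linear algebra. It shows that the symmetry $J_{ij}=J_{ji}$ leaves only one possibility for these coefficients and for the noise covariance. We therefore never have to identify the response of the network with that of the effective neuron, or to find the distribution of the overlaps with the other patterns. The only outside inputs beyond basic probability are Khintchine's inequality and the textbook bound on the norm of a random matrix.

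Section~\ref{sec:model} specifies the model, and Section~\ref{sec:dmft} states the theorem. Section~\ref{sec:proof} proves it and compares the argument with earlier ones. Section~\ref{sec:summary} discusses its scope. The estimates for the first lemma are in Appendix~\ref{app:cavity}, and non-smooth transfer functions are treated in Appendix~\ref{app:rough}.

\section{Associative memory model and transfer functions}
\label{sec:model}
Let $\bm\xi^1,\ldots,\bm\xi^p$ be independent and uniform on $\{+1,-1\}^N$, with $\alpha_N=p/N\to\alpha\in(0,\infty)$. In terms of the $p\times N$ matrix $A=(\xi_i^\mu/\sqrt N)$, the Hebbian couplings with zero diagonal are
\begin{align}
J=A^\top A-\alpha_N I .
\label{eq:J}
\end{align}
Fix a step size $\gamma>0$ and a horizon $T$. The inputs $\bm a^t$ and outputs $\bm x^t$ of the neurons evolve as
\begin{align}
\bm a^{t+1}=(1-\gamma)\bm a^t+\gamma J\bm x^t,\qquad \bm x^t=f(\bm a^t),\qquad t=0,\ldots,T,
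\label{eq:dyn}
\end{align}
where $f$ acts on each component. As in Ref.~\cite{KM2025}, every recursion starts from zero input, and the output at $t=0$ is replaced by the initial state. Thus $\bm a^0=\bm 0$ and $\bm x^0=\bm s^0\in\{+1,-1\}^N$.

The function $f$ is odd, and $(\bm s^0,\bm\xi^1)$ is independent of the other patterns. Multiplying all variables at site $i$ by $\xi_i^1$, we may take $\bm\xi^1=(1,\ldots,1)^\top$. We regard $\bm s^0$ as deterministic, with $N^{-1}\sum_i s_i^0\to M^0$. A random initial state whose overlap tends to $M^0$ in probability is covered by conditioning on it.

We call $f$ \emph{regular} if it is bounded and non-constant and $f'$ is bounded and Lipschitz. Morita's function
\begin{align}
f(a)=\tanh\Big(\frac{ca}{2}\Big)\,\frac{1+\kappa e^{c'(|a|-h)}}{1+e^{c'(|a|-h)}},\qquad c,c'>0,
\end{align}
is regular: its first two derivatives are bounded on $[0,\infty)$, and oddness makes $f'$ continuous at the origin. We assume that $f$ is regular until Appendix~\ref{app:rough}, which covers the sign function and piecewise-linear functions with jumps.

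Bold letters denote vectors indexed by neurons or patterns. A letter without its time index denotes a path, such as $x_i=(x_i^0,\ldots,x_i^T)^\top$ or $a_i=(a_i^1,\ldots,a_i^{T+1})^\top$. For a matrix $X$ indexed by times, $X_t$ is the block with indices $0,\ldots,t$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $K$ for constants independent of $N$ and of neuron and pattern indices.

A $p\times N$ matrix of independent uniform signs has norm at most $K(\sqrt p+\sqrt N+r)$ with probability at least $1-2e^{-r^2}$, for all $r>0$ (Theorem~4.4.5 of Ref.~\cite{Vershynin2018}). Since the first row of $A$ has norm one, it follows that
\begin{align}
\mathbb P(\|A\|>K)\to0,\qquad \sup_N\E\|A\|^q<\infty\quad\text{for all }q\ge1 .
\label{eq:norm}
\end{align}

\section{DMFT}
\label{sec:dmft}
Take a vector $m\in\mathbb R^{T+1}$, a positive semidefinite matrix $C$, and a strictly lower triangular matrix $\Lambda$. The \emph{effective process} with parameters $(m,C,\Lambda)$ is
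\begin{align}
a^{t+1}=(1-\gamma)a^t+\gamma\Big[m^t+\phi^t+\sum_{s<t}\Lambda(t,s)x^s\Big],\qquad x^t=f(a^t)\quad(t\ge1),
\label{eq:eff}
\end{align}
where $a^0=0$, the sign $x^0=\pm1$ has mean $M^0$, and $\phi\sim\mathcal N(0,C)$ is independent of $x^0$. We write $\langle\cdots\rangle$ for its average, $\langle\cdots\rangle_\sigma$ for the average when it is started from $x^0=\sigma$, and $Q=\langle xx^\top\rangle$. The DMFT equations of Ref.~\cite{KM2025}, with sample means written as expectations, are
\begin{align}
m&=\langle x\rangle,\label{eq:m}\\
G(t,s)&=\sum_{r<t}\langle x^t\phi^r\rangle\,C_{t-1}^{-1}(r,s)\quad(s<t),\qquad G(t,s)=0\quad(s\ge t),\label{eq:G}\\
C&=\alpha(I-G)^{-1}Q(I-G^\top)^{-1},\label{eq:C}\\
\Lambda&=\alpha G(I-G)^{-1}.\label{eq:Lambda}
\end{align}

These equations have exactly one solution. To see this, first note that for any parameters and $t\ge1$,
\begin{align}
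Q_{t-1}\succ0\ \text{ and }\ C_{t-1}\succ0\quad\Longrightarrow\quad Q_t\succ0,
\label{eq:pd}
\end{align}
where $\succ0$ means positive definite. Indeed, conditioning on $x^0,\phi^0,\ldots,\phi^{t-2}$ fixes $x^0,\ldots,x^{t-1}$ and leaves $a^t$ Gaussian with positive variance. Hence $f(a^t)$ is not a linear combination of $x^0,\ldots,x^{t-1}$. Next, since $G$ is triangular, Eqs.~(\ref{eq:C}) and (\ref{eq:Lambda}) restrict to the leading blocks. We start from $m^0=M^0$, $Q_0=1$, and $C_0=\alpha$. The parameters with indices below $t$ determine $m^t$, $Q_t\succ0$, and $G_t$, and these determine $C_t\succ0$ and $\Lambda_t$. The same conditioning shows that the path $a$ of the solution has a density for each value of $x^0$.

\medskip
\noindent\textbf{Theorem.}
{\itshape
Let $\langle\cdots\rangle$ refer to the solution of Eqs.~(\ref{eq:m})--(\ref{eq:Lambda}). Then $G(t,s)=\langle\partial x^t/\partial\phi^s\rangle$, and the network (\ref{eq:dyn}) has the following properties as $N\to\infty$.

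(i) For every Borel function $\psi(x^0,a)$ of polynomial growth that is continuous at almost every $a$,
\begin{align}
\frac1N\sum_{i=1}^N\psi(s_i^0,a_i)\to\langle\psi(x^0,a)\rangle\quad\text{in probability}.
\label{eq:lln}
\end{align}

(ii) For any fixed $n$ and sources $\theta_1,\ldots,\theta_n\in\mathbb R^{T+1}$,
\begin{align}
\E\exp\Big(\ii\sum_{j=1}^n\theta_j^\top a_j\Big)-\prod_{j=1}^n\big\langle e^{\ii\theta_j^\top a}\big\rangle_{s_j^0}\to0,
\label{eq:Z}
\end{align}
and the corresponding statement holds for all joint moments of $a_1,\ldots,a_n$.
}
\medskip

Part (ii) is the factorization of the averaged generating function, Eq.~(17) of Ref.~\cite{KM2025}, for sources on any fixed number of neurons. Part (i) gives the macroscopic observables and shows that they are self-averaging. For example, the output overlap tends to $m^t$ and the readout overlap tends to $\langle{\rm sign}(a^t)\rangle$.

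\section{Proof of the theorem}
\label{sec:proof}
\subsection{Separation of noise and self-feedback}
We first write the finite network exactly in the form of Eq.~(\ref{eq:eff}). Put $\bm u^t=A\bm x^t$ and
\begin{align}
m_N^t=\frac{u_1^t}{\sqrt N},\qquad C_N(t,s)=\frac1N\sum_{\mu=2}^pu_\mu^tu_\mu^s,
\label{eq:mC}
\end{align}
so that $m_N=N^{-1}\sum_ix_i$. Let $D^t=\diag f'(\bm a^t)$ for $t\ge1$ and $D^0=0$. The Jacobian of one update is $B^t=(1-\gamma)I+\gamma JD^t$. For $s<t$ define
\begin{align}
P^{t,s}=\gamma B^{t-1}\cdots B^{s+1},\qquad \Lambda_N(t,s)=\frac1N\tr\big(AD^tP^{t,s}A^\top\big),
\label{eq:LN}
\end{align}
with $P^{s+1,s}=\gamma I$, and put $\Lambda_N(t,s)=0$ for $s\ge t$. The noise $\phi_i$ is \emph{defined} as what remains of the local field:
\begin{align}
(J\bm x^t)_i=m_N^t+\phi_i^t+\sum_{s<t}\Lambda_N(t,s)x_i^s .
\label{eq:phi}
\end{align}
Each neuron then obeys Eq.~(\ref{eq:eff}) with $m_N$, $\Lambda_N$, and $\phi_i$. By Eq.~(\ref{eq:J}), we have $C_N(t,s)=N^{-1}\bm x^t\cdot(J+\alpha_NI)\bm x^s-m_N^tm_N^s$. Inserting Eq.~(\ref{eq:phi}) gives the exact sum rule
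\begin{align}
C_N=\frac1N\sum_{i=1}^Nx_i\big[\phi_i+(\alpha_NI+\Lambda_N)x_i\big]^\top .
\label{eq:sumN}
\end{align}

The following lemma says that $\phi_i$ is a fresh Gaussian vector with covariance $C_N$. It is proved in Appendix~\ref{app:cavity}.

\medskip
\noindent\textbf{Lemma 1.}
{\itshape
Fix $k\in\mathbb R^{T+1}$. Let $W$ be a fixed bounded Lipschitz function of the positive semidefinite matrix $C_N$ and of the noises $\phi_j$ at a fixed number of sites $j\ne i$. Then
\begin{align}
\Big|\E\Big[\big(e^{\ii k^\top\phi_i}-e^{-k^\top C_Nk/2}\big)W\Big]\Big|\le KN^{-1/2}.
\label{eq:key}
\end{align}
Moreover, each moment of $a_i^t$ is bounded uniformly in $i$ and $N$.
}

\subsection{Determination of the self-feedback by symmetry}
It would be natural to continue by evaluating the trace in Eq.~(\ref{eq:LN}). This is unnecessary. The sum rule consists of $(T+1)^2$ equations, and a symmetric matrix and a strictly triangular matrix together have $(T+1)^2$ free entries. The next lemma shows that the sum rule does fix both.

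\medskip
\noindent\textbf{Lemma 2.}
{\itshape
Suppose that an effective process satisfies $m=\langle x\rangle$ and
\begin{align}
C=\langle x\phi^\top\rangle+Q(\alpha I+\Lambda)^\top .
\label{eq:sum}
\end{align}
Then its parameters solve Eqs.~(\ref{eq:m})--(\ref{eq:Lambda}), and $G(t,s)=\langle\partial x^t/\partial\phi^s\rangle$.
}

\medskip
\noindent\emph{Proof.}
Define $G(t,s)=\langle\partial x^t/\partial\phi^s\rangle$. This matrix is strictly lower triangular by causality, and hence so is
\begin{align}
L=(I-G)(\alpha I+\Lambda)-\alpha I .
\end{align}
Gaussian integration by parts, which is valid for singular $C$ as well, gives $\langle x\phi^\top\rangle=GC$. Equation~(\ref{eq:sum}) thus reads $(I-G)C=Q(\alpha I+\Lambda)^\top$. Multiplying on the right by $(I-G)^\top$ yields
\begin{align}
(I-G)C(I-G)^\top=\alpha Q+QL^\top .
\label{eq:sym}
\end{align}
The left-hand side and $Q$ are symmetric, so $LQ=QL^\top$.

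This forces $LQ=0$. Indeed, if $L^\ell Q=0$ for some $\ell\ge2$, then $L^{\ell-1}Q(L^{\ell-1})^\top=L^{2\ell-2}Q=0$. Since $Q$ is positive semidefinite, this gives $L^{\ell-1}Q=0$, and we can descend from $L^{T+1}=0$ to $\ell=1$.

Equation~(\ref{eq:sym}) is now Eq.~(\ref{eq:C}). Together with $Q_0=1$ and Eq.~(\ref{eq:pd}), it shows block by block that $Q$ and $C$ are positive definite. Hence $L=0$, which is Eq.~(\ref{eq:Lambda}). Finally, the entries $(t,r)$ with $r<t$ of $\langle x\phi^\top\rangle=GC$ give Eq.~(\ref{eq:G}). \hfill$\square$

\subsection{Large-system limit}
For $\sigma=\pm1$ put
\begin{align}
F_N(\sigma,k)=\frac1N\sum_{i:\,s_i^0=\sigma}\big(e^{\ii k^\top\phi_i}-e^{-k^\top C_Nk/2}\big).
\end{align}
Expanding the square and applying Lemma~1 to the off-diagonal terms gives $\E|F_N|^2\to0$. Place all system sizes on one probability space. Every sequence of sizes then has a subsequence along which, almost surely, $\|A\|$ is bounded and $F_N(\sigma,k)\to0$ for both $\sigma$ and all rational $k$. Fix such an outcome.

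Since $\|A\|$, $f$, and $f'$ are bounded, so are $m_N$, $C_N$, $\Lambda_N$, and $N^{-1}\sum_i\|\phi_i\|^2$. Take any further subsequence along which $(m_N,C_N,\Lambda_N)$ has a limit $(m,C,\Lambda)$. The empirical laws of $(s_i^0,\phi_i)$ are tight, and $F_N\to0$ identifies their limit: it is the law of a sign of mean $M^0$ and an independent $\mathcal N(0,C)$ vector. The paths $a_i$ and $x_i$ are continuous functions of $(s_i^0,\phi_i,m_N,\Lambda_N)$. Hence the empirical law of $(x_i,a_i,\phi_i)$ converges weakly to the effective process with parameters $(m,C,\Lambda)$.

The $x_i$ are bounded and the $\phi_i$ have bounded empirical second moment. We may therefore pass to the limit in $m_N=N^{-1}\sum_ix_i$ and in Eq.~(\ref{eq:sumN}), which gives the hypotheses of Lemma~2. So every limit point is the unique solution of the DMFT equations. As the initial sequence was arbitrary,
\begin{align}
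(m_N,C_N,\Lambda_N)\to(m,C,\Lambda)\quad\text{in probability},
\label{eq:conv}
\end{align}
and the empirical law converges weakly in probability. Since $a$ has a density, this proves (i) for bounded $\psi$. The moment bound of Lemma~1 extends it to polynomial growth by truncation.

By Eq.~(\ref{eq:conv}), the left-hand side of Eq.~(\ref{eq:key}) still tends to zero when $C_N$ is replaced by $C$. Apply this for $i=n,\ldots,1$ in turn, with $k=k_i$ and $W=\exp(\ii\sum_{j<i}k_j^\top\phi_j)$. It follows that $\phi_1,\ldots,\phi_n$ converge jointly to independent $\mathcal N(0,C)$ vectors. The continuity used above gives Eq.~(\ref{eq:Z}), and the moment bound gives the convergence of moments. \hfill$\square$

\subsection{Relation to earlier studies}
Removing a neuron and expanding the reaction of the others is the dynamical cavity method~\cite{MPV1987}. For graded-response associative memories it was carried out non-rigorously by Clark~\cite{Clark2025}, and a related signal-to-noise analysis is given in Ref.~\cite{Bolle2004}. Clark closes the equations by a second cavity calculation, for a pattern. Lemma~2 takes the place of that calculation. All that we need about an individual overlap $u_\mu^t$ with $\mu\ge2$ is its order of magnitude.

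The closest rigorous work is Ref.~\cite{DGPZ2026}. It expands in one matrix entry at a time, so the zeroth-order terms still depend on the other entries. This dependence is controlled by bounds on all mixed derivatives, classified by the connectivity of an associated graph (Theorem~2.7 there), and by a Lindeberg replacement. The response functions are then shown to concentrate and are identified inductively on both sides of the matrix. We remove a whole column, so that the cavity field is exactly a sum of independent signs, and we need only the Jacobian of the dynamics. Concentration and identification of $\Lambda_N$ are consequences of Lemma~2. On the other hand, Refs.~\cite{CCM2021,Han2024,DGPZ2026} cover more general iterations and entry distributions, and Ref.~\cite{Han2024} gives rates.

Several ingredients are borrowed. Leave-one-out expansions like that of Appendix~\ref{app:cavity} appear in Refs.~\cite{ElKaroui2018,BHX2025}. Closing an equation by one deletion and one exact identity is familiar from the proof of the Marchenko--Pastur law~\cite{SB1995}. Symmetry is combined with Gaussian integration by parts in the conditioning proofs~\cite{Bolthausen2014,BM2011}, where it serves to evaluate a conditional mean of a Gaussian matrix. Smoothing arguments like that of Appendix~\ref{app:rough} are used for Lipschitz functions in Refs.~\cite{ChenLam2021,DGPZ2026}. The step for which we know no precedent is to leave the cavity feedback unevaluated and recover both $\Lambda$ and $C$ from Eq.~(\ref{eq:sym}).

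\section{Summary and discussion}
\label{sec:summary}
We have proved the DMFT equations of Ref.~\cite{KM2025} for binary patterns, at every pattern ratio, step size, and initial overlap. The probabilistic part of the proof establishes only the form of the effective process. Its parameters follow from causality and the symmetry of the Hebbian matrix. Monotonicity of $f$ plays no role.

The horizon $T$ is fixed as $N\to\infty$, as in the saddle-point calculation. The theorem therefore justifies the equations from which the capacity $\alpha_{\rm c}\simeq0.36$ was estimated numerically in Ref.~\cite{KM2025}, but it makes no claim about their behavior as $t\to\infty$. The sum rule closes the equations because the overlaps enter the local field linearly. It would be interesting to know whether a pair of such rules suffices for models in which they enter nonlinearly.

\appendix
\section{Derivation of Lemma 1}
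\label{app:cavity}
For a random scalar, vector, or matrix, write $X=\cO(\epsilon)$ if $(\E\|X\|^q)^{1/q}\le K_q\epsilon$ for every $q\ge1$, uniformly in neuron and pattern indices. Such bounds multiply, by H\"older's inequality. Equation~(\ref{eq:norm}) shows that $A$, $J$, $P^{t,s}$, and $\Lambda_N$ are $\cO(1)$. We use two facts.

\emph{Khintchine's inequality}~\cite{Vershynin2018}. If $\bm\eta$ has independent uniform sign entries and $\bm v=\cO(\epsilon)$ is independent of $\bm\eta$, then $\bm\eta\cdot\bm v=\cO(\epsilon)$. This remains true if one entry of $\bm\eta$ is fixed to $0$ or $1$.

\emph{Stability.} Suppose that two sequences start at zero and obey $\bm y^{t+1}=(1-\gamma)\bm y^t+\gamma J'f(\bm y^t)+\bm e^t$ with the same matrix $J'=\cO(1)$. If their drives $\bm e^t$ differ by $\cO(\epsilon)$, then the sequences differ by $\cO(\epsilon)$ up to time $T+1$. This holds because each update has Lipschitz constant at most $|1-\gamma|+\gamma\|J'\|\sup|f'|$.

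\subsection{Removal of one neuron}
Fix $i$, and let $\bm b$ be column $i$ of $A$. Obtain $\hat A$ from $A$ by setting this column to zero, and $\hat J$ from $J$ by setting row and column $i$ to zero. A hat marks any quantity computed from $\hat A$ and $\hat J$ by Eqs.~(\ref{eq:dyn}) and (\ref{eq:mC})--(\ref{eq:phi}). All hatted quantities are independent of $\bm b$, and the hatted matrices obey the same norm bounds as the original ones. Column $i$ of $J$ is $\bm g=\hat A^\top\bm b=\cO(1)$.

Let $\bm y^t$ be $\bm a^t$ with its $i$th entry set to zero. It satisfies exactly
\begin{align}
\bm y^{t+1}=(1-\gamma)\bm y^t+\gamma\hat Jf(\bm y^t)+\gamma x_i^t\bm g .
\label{eq:y}
\end{align}
The linearization around $\hat{\bm a}^t$ is $\bm\delta^{t+1}=\hat B^t\bm\delta^t+\gamma x_i^t\bm g$ with $\bm\delta^0=\bm0$, whose solution is
\begin{align}
\bm\delta^t=\sum_{s<t}x_i^s\,\hat P^{t,s}\hat A^\top\bm b .
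\end{align}
Each entry of $\hat P^{t,s}\hat A^\top\bm b$ is the scalar product of $\bm b$ with an independent vector of size $\cO(1)$. The factors $x_i^s$ depend on $\bm b$, but they are bounded. Khintchine's inequality therefore gives $\delta_j^t=\cO(N^{-1/2})$ for every $j$.

Since $f'$ is Lipschitz, the remainder $f(\hat{\bm a}^t+\bm\delta^t)-\hat{\bm x}^t-\hat D^t\bm\delta^t$ has entries $\cO(N^{-1})$, and hence norm $\cO(N^{-1/2})$. Thus $\hat{\bm a}^t+\bm\delta^t$ solves Eq.~(\ref{eq:y}) up to a drive $\cO(N^{-1/2})$. Stability yields, in the Euclidean norm,
\begin{align}
\bm y^t=\hat{\bm a}^t+\bm\delta^t+\cO(N^{-1/2}),\qquad
f(\bm y^t)=\hat{\bm x}^t+\hat D^t\bm\delta^t+\cO(N^{-1/2}).
\label{eq:lin}
\end{align}

\subsection{Effect on the other neurons}
Equation~(\ref{eq:lin}) gives $a_j^t-\hat a_j^t=\cO(N^{-1/2})$ for $j\ne i$ and $t\le T+1$. Since $f$ and $f'$ are bounded and Lipschitz, $\bm x^t-\hat{\bm x}^t$ and $D^t-\hat D^t$ are $\cO(1)$ in the Frobenius norm $\|\cdot\|_F$. So are $A-\hat A$ and $J-\hat J$. It follows that
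\begin{align}
m_N-\hat m_N,\quad C_N-\hat C_N,\quad \Lambda_N-\hat\Lambda_N,\quad \phi_j-\hat\phi_j\ \ (j\ne i)\quad\text{are all }\cO(N^{-1/2}).
\label{eq:close}
\end{align}
For the first two, use $\bm u^t-\hat{\bm u}^t=\hat A(\bm x^t-\hat{\bm x}^t)+x_i^t\bm b=\cO(1)$ and $\bm u^t=\cO(\sqrt N)$. For the third, replace the factors in Eq.~(\ref{eq:LN}) one at a time, and use $|\tr XY|\le\sqrt N\|X\|_F\|Y\|$ for $Y$ of rank at most $N$. For the fourth, insert $\gamma(J\bm x^t)_j=a_j^{t+1}-(1-\gamma)a_j^t$ into Eq.~(\ref{eq:phi}). In particular, $W-\hat W=\cO(N^{-1/2})$.

\subsection{Field on the removed neuron}
Because $g_i=0$, we have $(J\bm x^t)_i=\bm g\cdot f(\bm y^t)$. With $H^{t,s}=\hat A\hat D^t\hat P^{t,s}\hat A^\top$, Eq.~(\ref{eq:lin}) gives
\begin{align}
(J\bm x^t)_i=\bm b\cdot\hat{\bm u}^t+\sum_{s<t}x_i^s\,\bm b^\top H^{t,s}\bm b+\cO(N^{-1/2}).
\label{eq:field}
\end{align}
Every term is $\cO(1)$, the first by Khintchine's inequality. Hence $a_i^t=\cO(1)$, which is the moment bound of the lemma.

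Since $b_\mu^2=1/N$, the diagonal part of $\bm b^\top H^{t,s}\bm b$ equals $\hat\Lambda_N(t,s)$. The products $b_\mu b_\nu$ with $\mu<\nu$ are orthogonal in $L^2$. So the mean square over $\bm b$ of the off-diagonal part is at most $2\|H^{t,s}\|_F^2/N^2\le2\|H^{t,s}\|^2/N$. Also, $b_1\hat u_1^t=\hat m_N^t$. Comparing Eq.~(\ref{eq:field}) with Eq.~(\ref{eq:phi}) and using Eq.~(\ref{eq:close}), we obtain
\begin{align}
\E\Big|k^\top\phi_i-\sum_{\mu=2}^p\xi_i^\mu v_\mu\Big|\le KN^{-1/2},\qquad v_\mu=\frac1{\sqrt N}\sum_{t=0}^Tk^t\hat u_\mu^t .
\end{align}

At a cost of $KN^{-1/2}$, we may thus replace $k^\top\phi_i$, $C_N$, and $W$ in Eq.~(\ref{eq:key}) by $\sum_{\mu\ge2}\xi_i^\mu v_\mu$, $\hat C_N$, and $\hat W$. The average over $\bm b$ is then explicit. Since $k^\top\hat C_Nk=\sum_{\mu\ge2}v_\mu^2$, what remains is at most a constant times
\begin{align}
\E\Big|\prod_{\mu=2}^p\cos v_\mu-\prod_{\mu=2}^pe^{-v_\mu^2/2}\Big|\le\sum_{\mu=2}^p\E\,v_\mu^4 .
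\label{eq:cos}
\end{align}
Here we used $|\cos v-e^{-v^2/2}|\le v^4$ and the fact that all factors have modulus at most one.

It suffices to show that $\hat u_\mu^t=\cO(1)$ for $\mu\ge2$, for then Eq.~(\ref{eq:cos}) is at most $K/N$. Let $\bm w$ be row $\mu$ of $\hat A$, so that $\|\bm w\|\le1$. The couplings without pattern $\mu$ are $\tilde J=\hat J-\bm w\bm w^\top+\diag(w_j^2)$, and the outputs $\tilde{\bm x}^t$ that they generate are independent of $\bm w$. Khintchine's inequality gives $\bm w\cdot\tilde{\bm x}^t=\cO(1)$, and therefore $(\tilde J-\hat J)\tilde{\bm x}^t=\cO(1)$. By stability, $\hat{\bm x}^t-\tilde{\bm x}^t=\cO(1)$. Hence $\hat u_\mu^t=\bm w\cdot\tilde{\bm x}^t+\bm w\cdot(\hat{\bm x}^t-\tilde{\bm x}^t)=\cO(1)$. \hfill$\square$

\section{Derivation for non-smooth transfer functions}
\label{app:rough}
Let $f$ be an odd Borel function that is continuous almost everywhere, is not almost everywhere zero, and satisfies $|f(a)|\le K(1+|a|)$. The construction of the solution of Eqs.~(\ref{eq:m})--(\ref{eq:Lambda}) in Section~\ref{sec:dmft} applies unchanged. We show that Eq.~(\ref{eq:lln}) holds for the test functions in (i) that grow at most quadratically. We also show that Eq.~(\ref{eq:Z}) holds for neurons whose initial values have positive probability under the law of $x^0$, which is no restriction if $|M^0|<1$ or $\bm s^0=\pm\bm\xi^1$.

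Let $f_\ell$ be the convolution of $f\,\mathbf 1_{[-\ell,\ell]}$ with a smooth even probability density supported on $[-1/\ell,1/\ell]$. For large $\ell$ these functions are odd and regular, and they obey a common linear growth bound. Moreover, $f_\ell(y_\ell)\to f(y)$ whenever $y_\ell$ tends to a continuity point $y$ of $f$. By uniform integrability, for any random variable $Y$ with a density,
\begin{align}
Y_\ell\to Y\ \text{in }L^2\quad\Longrightarrow\quad f_\ell(Y_\ell)\to f(Y)\ \text{ and }\ f(Y_\ell)\to f(Y)\ \text{in }L^2 .
\label{eq:cont}
\end{align}
We use the Wasserstein distance $W_2$. Convergence in $W_2$ means weak convergence together with convergence of second moments. Equivalently, the variables can be realized on one space so that they converge in $L^2$.

First, the effective process for $f_\ell$ converges to that for $f$. Realize all of them with the same $x^0$, and obtain their noises by applying the Cholesky factors of their covariances to one standard Gaussian vector. Suppose that the parameters with indices below $t$ converge and that the outputs before time $t$ converge in $L^2$. Then $a^t$ converges in $L^2$, and so does $x^t$ by Eq.~(\ref{eq:cont}). Since $C_{t-1}\succ0$, Eqs.~(\ref{eq:m})--(\ref{eq:Lambda}) show that the parameters with index $t$ converge. This completes the induction.

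Now apply the theorem to each $f_\ell$, and let $\ell=\ell(N)\to\infty$ sufficiently slowly. Let $\bar{\bm a}^t$ be the inputs of the network with transfer function $f_{\ell(N)}$ and the same couplings. The empirical law of $(s_i^0,\bar a_i)$ then converges in $W_2$, in probability, to the law of $(x^0,a)$ for $f$. Passing to subsequences, we may assume that this convergence is almost sure and that $\|J\|$ is bounded.

We claim that $N^{-1}\|\bm a^t-\bar{\bm a}^t\|^2\to0$ for all $t\le T+1$. The difference vanishes for $t\le1$. If the claim holds at $t\ge1$, the empirical law of $(a_i^t,\bar a_i^t)$ converges in $W_2$ to that of $(a^t,a^t)$. Equation~(\ref{eq:cont}) then gives $N^{-1}\|f(\bm a^t)-f_{\ell(N)}(\bar{\bm a}^t)\|^2\to0$, and Eq.~(\ref{eq:dyn}) gives the claim at $t+1$. So the empirical law of $(s_i^0,a_i)$ has the same $W_2$ limit, which proves Eq.~(\ref{eq:lln}).

Finally, neurons with the same initial value are exchangeable. The expectation in Eq.~(\ref{eq:Z}) may therefore be averaged over all $n$-tuples of distinct neurons with the given initial values. Each class involved contains a positive fraction of the neurons, so allowing repetitions changes this average by at most $K/N$. The average then factorizes into class averages, and Eq.~(\ref{eq:lln}) with bounded convergence gives Eq.~(\ref{eq:Z}). \hfill$\square$

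\end{document}
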